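# The Worst-Case Average FDR of the Repeated Benjamini-Hochberg Procedure When Only the True Nulls Are Independent

Claude

*Autonomous unpublished manuscript*

**Abstract** The double Benjamini-Hochberg (BH) procedure has been stated to control an average false discovery rate (FDR) whenever the true null p-values are independent and uniform. The proof also needs them to be independent of the false null p-values. We determine what the stated assumption alone can guarantee, for BH repeated on a hierarchy of any depth $L\ge2$. If the control level satisfies $L\alpha\le1/e$ and $\Lambda=\log\{1/(L\alpha)\}$, then the worst-case average FDR over all such hierarchies is
$$\alpha\{L\Lambda-(L-2)\log\Lambda\}+O(L\alpha),$$
with an absolute constant in the error term. For the double procedure this is $2\alpha\log(1/\alpha)+O(\alpha)$, asymptotically twice the known worst case of BH. The lower bound extends to every procedure that retains the rejections of repeated BH. If in addition the batches of p-values are mutually independent, then the average FDR is at most $\alpha+\alpha\log(1/\alpha)$ at every depth.

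**Keywords** Average FDR · Dependence · Hierarchical datasets · Lower bounds · Multiple hypothesis testing

**Mathematics Subject Classification** 62J15

## 1 Introduction

When hypotheses come in batches, the procedure of Benjamini and Hochberg (BH) (1995) can be used once to identify batches, and again to reject hypotheses inside them. Cai and Chan (2017) studied this double BH (dBH) procedure, a member of the class introduced by Benjamini and Bogomolov (2014). Its error criterion is the average FDR over the identified batches. Bogomolov et al. (2021) extended the procedure and the criterion to trees of any depth, under the names TreeBH and selective FDR.

The guarantees of Benjamini and Bogomolov (2014) and Bogomolov et al. (2021) either constrain the joint distribution of true and false null p-values, or use corrections that grow with the sizes of the families. Theorem 3 of Cai and Chan (2017) is different. It states average FDR control under the sole assumption that the true null p-values are independent and identically distributed (i.i.d.) Uniform(0,1). This is an attractive assumption, since we seldom know how signals depend on noise. Its proof, however, treats the false null p-values as constants. That step is justified when the true null p-values are independent of them, and with this addition the theorem is correct.

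For a single batch the effect of the missing condition is known. Dwork et al. (2021) bounded variants of the FDR assuming independence only among the true nulls. Su (2018) showed that the FDR of BH is then at most $\alpha+\alpha\log(1/\alpha)$, and that this is asymptotically attained as $\alpha\to0$. His example already rules out control at level $\alpha$. Worst cases of BH in other dependence classes have been studied recently by Lei (2026) and Li and Zhang (2026). These results concern one family of hypotheses, and do not tell us what happens when BH is repeated. The logarithmic factor could be paid only once, it could multiply from level to level, or it could grow with the number of batches.

We show here that the factors essentially add. With $L$ applications of BH, the worst-case average FDR is asymptotic to $L\alpha\log\{1/(L\alpha)\}$ as $L\alpha\to0$, uniformly in $L$. We also find the second-order term, which is absent for dBH and first appears at depth three.

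In Section 2 we describe the procedure. In Section 3 we state the worst case and the correction of the control level that it requires. In Section 4 we show that making additional rejections cannot avoid the lower bound, and that the effect of depth disappears when batches are independent. A short discussion follows in Section 5, and the proofs are in the appendices.

## 2 Methodology

Let the null hypotheses be the leaves of a finite rooted tree, each at distance $L$ from the root. The *height* of a node is its distance from the leaves below it. A node of height 1 is a *batch*. Node $v$ has $m_v\ge1$ children, and for a batch $i$ we write $k_i$ instead of $m_i$. Leaf $j$ has p-value $p_j$, and $\mathcal H_0$ is the non-random set of true nulls. Let $0<\alpha<1$.

**Repeated BH (rBH) procedure**

1. Working upwards, give each non-leaf node $v$ the Simes (1986) p-value $p_v=\min_r(m_vp_{v,(r)}/r)$, where $p_{v,(1)}\le\dots\le p_{v,(m_v)}$ are the p-values of its children.
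2. If the p-value of the root exceeds $\alpha$, stop with no rejections. Otherwise identify the root and give it control level $\alpha$.
3. At each identified non-leaf node $v$ with control level $t$, let $s=\max\{r:m_vp_{v,(r)}/r\le t\}$. Identify the $s$ children whose p-values are at most $ts/m_v$, and give each of them control level $ts/m_v$.
4. Reject the set $\mathcal R$ of identified leaves.

The p-value of an identified node is at most its control level, so $s\ge1$ in step 3. The procedure is BH when $L=1$ and dBH when $L=2$. In general it is TreeBH with Simes p-values and a common target level.

### 2.1 The Average FDR

For a non-empty set $A$ of leaves, let $s_v(A)$ be the number of children of $v$ that lead to $A$. Define
$$\pi_u=\prod_v\frac1{m_v},\qquad w_u(A)=\prod_v\frac1{s_v(A)},$$
where the products run over the strict ancestors $v$ of $u$, and the second is used only for nodes $u$ that lead to $A$. The weights $w_j(A)$, $j\in A$, sum to one. None of them increases when $A$ is enlarged.

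The average FDR of a procedure with rejection set $\mathcal R$ is
$$\mathrm{aveFDR}=E\Big(\sum_{j\in\mathcal R\cap\mathcal H_0}w_j(\mathcal R)\Big).\tag{1}$$
When $L=2$, suppose that $S$ batches contain rejections, and that batch $i$ has $R_i$ rejections, of which $V_i$ are false. The sum in Eq. 1 is then $(S\vee1)^{-1}\sum_{i:R_i>0}V_i/R_i$, as in Cai and Chan (2017).

### 2.2 The Worst Case

Let $M_L(\alpha)$ be the supremum of the average FDR of rBH over all trees of depth $L$, all sets $\mathcal H_0$, and all joint distributions of the p-values for which
$$\{p_j:j\in\mathcal H_0\}\text{ are i.i.d. Uniform}(0,1).\tag{2}$$
In this notation, Su (2018) showed that $M_1(\alpha)\le\alpha+\alpha\log(1/\alpha)$, and that $M_1(\alpha)\sim\alpha\log(1/\alpha)$ as $\alpha\to0$.

## 3 The Limits of Average FDR Control

For $L\alpha\le1/e$, write
$$\Lambda=\log\frac1{L\alpha},\qquad\Psi_L(\alpha)=\alpha\{L\Lambda-(L-2)\log\Lambda\}.$$

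**Theorem 1** *Let $L\ge2$. If $L\alpha\le1/e$, then*
$$\Psi_L(\alpha)-2L\alpha\le M_L(\alpha)\le\Psi_L(\alpha)+35L\alpha.\tag{3}$$
*For every $0<\alpha<1$,*
$$M_L(\alpha)\ge1-e^{-L\alpha}.\tag{4}$$

In particular, as $\alpha\to0$,
$$M_2(\alpha)=2\alpha\log\frac1\alpha+O(\alpha),\qquad M_3(\alpha)=3\alpha\log\frac1\alpha-\alpha\log\log\frac1\alpha+O(\alpha).$$

The lower bound explains the form of $\Psi_L$. At each node, the false null p-values can steer rBH in either of two ways. They can have every child identified, which preserves the error $a$ already achieved one level below. Alternatively they can have only a few children identified, so that one unusually small true null p-value receives a large weight. Taking the better option adds about $\alpha\log(1/a)$ to the error. As $a$ is of order $L\alpha\Lambda$ at most levels, the gain per level is about $\alpha(\Lambda-\log\Lambda)$. At height 2 the two sources of error can be collected together, which accounts for the coefficient $L-2$.

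The main work is in the upper bound, which shows that no other tree or dependence structure does appreciably better. Theorem 1 then gives the correct calibration of rBH.

**Corollary 1** *Let $\alpha_L(q)=\sup\{\alpha:M_L(\alpha)\le q\}$. As $q\to0$, uniformly in $L\ge2$,*
$$\alpha_L(q)\sim\frac{q}{L\log(1/q)}.$$

To see this, put $\delta=L\alpha$. By Eq. 4, $M_L(\alpha)\le q$ forces $\delta\le-\log(1-q)$. By Eq. 3, $M_L(\alpha)\sim\delta\log(1/\delta)$ as $\delta\to0$, uniformly in $L$, and the corollary follows on inverting this relation. Thus dividing the single-batch control level by the depth is asymptotically both necessary and sufficient.

## 4 Larger Rejection Sets and Independent Batches

The average FDR is not monotone in the rejection set, so a procedure might hope to dilute its errors by rejecting more. Call a procedure, possibly randomized, an *enlargement* of rBH if its rejection set always contains that of rBH at control level $\alpha$.

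Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$, and define
$$\xi=\frac1{\lceil\Gamma_1/\alpha\rceil},\qquad a_0=0,\qquad a_{l+1}=E\max(a_l,\xi).\tag{5}$$
This is the classical recursion for optimal stopping of independent copies of $\xi$.

**Theorem 2** *Let $L\ge2$, $0<\alpha<1$ and $\epsilon>0$. There is a tree of depth $L$, with equal batch sizes, on which every enlargement of rBH has*
$$\mathrm{aveFDR}\ge a_L-\epsilon\ge1-e^{-L\alpha}-\epsilon$$
*for some $\mathcal H_0$ and some distribution satisfying Eq. 2. If $L\alpha\le1/e$, we can also ensure that*
$$\mathrm{aveFDR}\ge\Psi_L(\alpha)-2L\alpha-\epsilon.$$
*In these examples the false null proportion in each batch is at most $\epsilon$, and each false null p-value is stochastically no larger than Uniform$(0,1)$.*

Together with Theorem 1, this shows that when $L\alpha\le1/e$, rBH has the smallest worst case among its enlargements, up to $O(L\alpha)$.

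**Example 1** Let $\alpha=.05$. Equation 5 gives $a_1=-(e^\alpha-1)\log(1-e^{-\alpha})\approx.1549$. Each further step is a finite sum, and we get $a_2>.226$, $a_3>.282$ and $a_4>.329$. Su's upper bound for BH is below $.2$. Hence dBH already has a strictly larger worst case than BH at this conventional level.

In the examples behind Theorem 2, false null p-values respond to true null p-values in other batches. Some dependence between batches is essential for the factor $L$.

**Theorem 3** *Suppose that Eq. 2 holds and that the p-value vectors of the batches are mutually independent. Then at every depth, rBH satisfies*
$$\mathrm{aveFDR}\le\alpha+\alpha\log(1/\alpha).$$

On a tree with only one batch rBH reduces to BH, so by Su's example this bound is asymptotically sharp as $\alpha\to0$.

## 5 Discussion

Independence of the true null p-values does not give average FDR control at the nominal level. It does give a guarantee that is free of the number and sizes of the batches, and the best such guarantee tends to zero exactly when $L\alpha\to0$.

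The proof of the upper bound uses less than Eq. 2. It is enough that the true null p-values form independent vectors across batches, and satisfy the Simes inequality within each batch.

We have not optimized the constant 35, and the upper bound in Eq. 3 is informative only for small $L\alpha$. We have not determined $M_L(\alpha)$ exactly at conventional levels, or its limiting behaviour when $L\alpha$ tends to a positive constant. The examples are designed to be least favourable, and are not meant to describe typical datasets.

## Appendix

Below, $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$.

## A Compliant Sets

Call a set $A$ of leaves *compliant at level $t$* if $p_j\le t\pi_j/w_j(A)$ for all $j\in A$. This is a tree version of the self-consistency of Blanchard and Roquain (2008), and of the compliance of Dwork et al. (2021).

**Lemma 1** *The rejection set $\mathcal R$ of rBH is compliant at level $\alpha$, and contains every set that is compliant at level $\alpha$.*

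*Proof* Every identified node leads to a rejected leaf. Hence an identified node $u$ has control level $\alpha\pi_u/w_u(\mathcal R)$, which gives the first claim.

For the second, we show by induction on depth that if a non-empty $A$ is compliant at level $t$, then the p-value of the root is at most $t$, and rBH at any level $t'\ge t$ rejects all of $A$. This is clear for a single leaf. In general, let the root have $m$ children, of which $s$ lead to $A$. In each of their subtrees, the corresponding part of $A$ is compliant at level $ts/m$. So these $s$ children have p-values at most $ts/m$, and the root has p-value at most $t$. At level $t'$, step 3 identifies all of these children and gives them a control level of at least $ts/m$. The induction hypothesis completes the proof. $\square$

## B Proof of the Upper Bound in Theorem 1

### B.1 Reduction to an Allocation Problem

Let $p^0_{i,(r)}$ be the ordered true null p-values of batch $i$, and put
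$$W_i=\min_r\frac{k_ip^0_{i,(r)}}r,\qquad X_i=\frac{\pi_i}{W_i},$$
with $X_i=0$ if the batch has no true null. The Simes p-value of i.i.d. uniform variables is uniform (Simes 1986), and $W_i$ is at least the Simes p-value of the true nulls in batch $i$. Hence the $X_i$ are independent, and
$$P(X_i>x)\le\pi_i/x,\qquad x>0.\tag{6}$$

We now apply the argument of Su (2018, Section 2.1) within a batch. Suppose that batch $i$ has $R_i$ rejections, of which $V_i\ge1$ are false, and write $w_i=w_i(\mathcal R)$. By Lemma 1,
$$\frac{V_iW_i}{k_i}\le p^0_{i,(V_i)}\le\frac{\alpha\pi_iR_i}{k_iw_i}.$$
So the contribution of an identified batch to the sum in Eq. 1 satisfies
$$w_iV_i/R_i\le w_i\wedge\alpha X_i.\tag{7}$$

For $b>0$, define $Z_i(b)=b\wedge X_i$ at a batch. At a higher node define
$$Z_v(b)=\max_S\sum_{c\in S}Z_c(b/|S|),$$
where $S$ ranges over the non-empty sets of children of $v$. Thus a budget $b$ is repeatedly divided equally among chosen children, and batch $i$ can use at most $X_i$ of what it receives. By Eq. 7,
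$$\mathrm{aveFDR}\le\alpha\,EZ_{\rm root}(1/\alpha).\tag{8}$$

By induction, $Z_v(b)$ is non-decreasing in $b$, $Z_v(b)/b$ is non-increasing in $b$, and $Z_v(b)$ depends on $X_i$ only through $X_i\wedge b$. It is also homogeneous of degree one in $(b,X)$. When studying a node $v$, we may therefore divide all budgets, all $X_i$ and all $\pi_u$ by $\pi_v$. This preserves Eq. 6. **We do so from now on, so that $\pi_v=1$**, and sums over $i$ run over the batches below $v$.

### B.2 Fluctuation Bounds

Call a function $g$ of the $X_i$ *regular* if it is non-decreasing and 1-Lipschitz in each coordinate. Each $Z_c(b)$ is regular. Write $g^K$ for $g$ evaluated at the variables $X_i\wedge K$.

The Efron-Stein inequality states that for a function $g$ of independent variables, $\operatorname{Var}g\le\sum_iE(g-g_i)^2$ whenever each $g_i$ is a square integrable function not involving the $i$th variable (Boucheron et al. 2013, Theorem 3.1). Obtain $g_i$ by setting $X_i=0$. By Eq. 6, $E(X_i\wedge K)^2\le2K\pi_i$. Hence a regular $g$ that involves only the batches below a node $c$ satisfies
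$$\operatorname{Var}(g^K)\le2K\pi_c.\tag{9}$$
We combine this with the elementary inequality
$$(z-x)_+\le z^2/(4x),\qquad x>0.\tag{10}$$
For $0<a\le b$, let $J(a,b)=\sum_i(X_i\wedge b-a)_+$. By Eqs. 6 and 9,
$$EJ(a,b)\le\log(b/a),\qquad\operatorname{Var}J(a,b)\le2b.\tag{11}$$

The next lemma controls simultaneously all allocations in which the chosen children receive much more than they can be expected to use.

**Lemma 2** *Let $0<\lambda\le1$, $K\ge1$ and $b_0\ge0$, and let*
$$H=\sup_{b>b_0}\sum_c\{Z_c(b)-4\lambda b\}_+,$$
*the sum running over the children of $v$. Suppose that either these children are batches, or $EZ_c(b)\le\lambda b$ for all children $c$ and all $b>b_0$. Then*
$$E\{H^K-\log(1/\lambda)-2K\}_+\le6.$$

*Proof* Let $d$ range over the integer powers of 2 that exceed $b_0$. Put $\kappa=\lambda(d\wedge1)$ and
$$D_d=\sum_c\{Z_c^{\kappa}(d)-2\lambda d\}_+.$$
If $d/2<b\le d$, then $4\lambda b\ge2\lambda d$, and by regularity
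$$Z_c^K(b)\le Z_c^K(d)\le Z_c^\kappa(d)+\sum_{i\text{ below }c}(X_i\wedge K\wedge d-\kappa)_+.$$
Since $J(\kappa,K\wedge d)\le J(\kappa,d\wedge1)+J(1,K)$, it follows that
$$H^K\le\sup_dD_d+\sup_{l\ge0}J(\lambda2^{-l},2^{-l})+J(1,K).\tag{12}$$
We bound the three terms in turn. We use the fact that $E\sup_l|Y_l|\le(\sum_l\operatorname{Var}Y_l)^{1/2}$ for centred variables $Y_l$.

If the children are batches, then $Z_c^\kappa(d)\le\kappa\le\lambda d$, so $D_d=0$. Otherwise let $Y_c=Z_c^\kappa(d)-EZ_c^\kappa(d)$. As $EZ_c^\kappa(d)\le\lambda d$, the $c$th summand of $D_d$ lies between 0 and $(Y_c-\lambda d)_+\le|Y_c|$. The summands are independent, so Eqs. 9 and 10 give
$$ED_d\le\frac{2\kappa}{4\lambda d}=\frac{d\wedge1}{2d},\qquad\operatorname{Var}D_d\le2\kappa\le2d.$$
Treating $d\le1$ and $d\ge2$ separately,
$$E\sup_dD_d\le\frac12+\Big(\sum_{d\le1}2d\Big)^{1/2}+\sum_{d\ge2}\frac1{2d}\le3.$$

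By Eq. 11, the second term of Eq. 12 is at most $\log(1/\lambda)$ plus a non-negative variable with mean at most $(\sum_{l\ge0}2^{1-l})^{1/2}=2$. Finally $EJ(1,K)\le\log K\le K$, so Eqs. 10 and 11 give $E\{J(1,K)-2K\}_+\le1/2$. Adding the three bounds proves the lemma. $\square$

### B.3 Induction on the Height

For $n\ge2$ and $y\ge e^{20}n$, define
$$\beta_n=n\log\frac yn,\qquad\theta_n=\frac{\beta_n}{10y},\qquad\varphi_n(y)=2\log y+\sum_{l=3}^n\log\frac y{\beta_l}+14n.$$
Note that $40\le\beta_2\le\dots\le\beta_n\le y$, and that $\log(y/\beta_l)=\log(y/l)-\log\log(y/l)$. From $\log n!\ge n\log n-n+1$ we obtain
$$\varphi_n(y)\le n\log\frac yn-(n-2)\log\log\frac yn+15n.\tag{13}$$
From $x-\log x\ge x/2$ we obtain, for $n\ge3$,
$$\varphi_{n-1}(y)\ge2\log y+\frac{n-3}2\log\frac yn\ge\log y+\frac{\beta_n}3.\tag{14}$$

The budget passed to the children depends on the data. We therefore run the induction on a penalized supremum over a range of budgets. For a node $u$ of height $n$, let
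$$T_u=\sup_{y\pi_u\le b\le80y\pi_u}\{Z_u(b)-\theta_nb\}_+.$$

**Lemma 3** *If $v$ has height $n\ge2$ and $y\ge e^{20}n$, then $ET_v\le\pi_v\{\varphi_n(y)-\theta_ny\}$. Consequently*
$$EZ_v(y\pi_v)\le\pi_v\varphi_n(y).\tag{15}$$

*Proof* Equation 15 follows from the first claim on taking $b=y\pi_v$. For the first claim, normalize so that $\pi_v=1$. The function $T_v$ is regular, and depends on $X_i$ only through $X_i\wedge80y$. By Eq. 11, for $0<K\le80y$,
$$ET_v\le ET_v^K+\log(80y/K).\tag{16}$$

*Height 2.* Apply Lemma 2 with $\lambda=1/y$, $b_0=0$ and $K=1$. We have $Z_v(b)\le4b/y+H$ for every $b$, and $4\le\theta_2y\le\log y$. Hence
$$T_v^K\le(H^K+4-\theta_2y)_+\le(H^K-\log y-2)_++\log y+6-\theta_2y.$$
By Lemma 2 and Eq. 16,
$$ET_v\le2\log y+12+\log80-\theta_2y\le\varphi_2(y)-\theta_2y.$$

*Height $n\ge3$.* Assume the lemma at height $n-1$, for all permitted values of $y$. Let $v$ have $m$ children, so that each has $\pi_c=1/m$. Set
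$$\lambda=\frac{\theta_n}4=\frac{\beta_n}{40y},\qquad b_0=\frac{80y}m,\qquad K=\frac{\beta_n}{15}.$$
Then $\lambda\le1$ and $1\le K\le80y$. By Eq. 13 and $\log80+15<20\le\log(y/n)$,
$$\varphi_{n-1}(80y)\le\varphi_n(80y)\le n\{\log(80y/n)+15\}\le2\beta_n.$$
Apply Eq. 15 at height $n-1$, with $80y$ in place of $y$. For $b>b_0$ this gives
$$\frac{EZ_c(b)}b\le\frac{EZ_c(b_0)}{b_0}\le\frac{2\beta_n}{80y}=\lambda.$$
So Lemma 2 applies.

Consider a budget $b\in[y,80y]$ and a non-empty set $S$ of children, and let $b'=b/|S|\ge y/m$. If $b'>b_0$, then
$$\sum_{c\in S}Z_c(b')-\theta_nb=\sum_{c\in S}\{Z_c(b')-4\lambda b'\}\le H.$$
If $b'\le b_0$, then $b'$ lies in the range that defines $T_c$, and
$$\sum_{c\in S}Z_c(b')-\theta_nb=\sum_{c\in S}\{Z_c(b')-\theta_{n-1}b'\}-(\theta_n-\theta_{n-1})b\le G,$$
where $G=\sum_cT_c-(\theta_n-\theta_{n-1})y$, the sum running over all children. These inequalities hold for all values of the $X_i$, and $H\ge0$. Therefore
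$$T_v^K\le\max(G^K,H^K).$$

Put $\nu=\varphi_{n-1}(y)-\theta_ny$. The function $G$ is regular, so by the induction hypothesis $EG^K\le EG\le\nu$. By Eq. 9, $Y=G^K-EG^K$ has variance at most $2K$. Since $\beta_n\ge40$, we have $\log(1/\lambda)\le\log y$, and Eq. 14 gives
$$\nu\ge\log y+\frac{\beta_n}3-\frac{\beta_n}{10}\ge\log(1/\lambda)+3K.$$
It follows that
$$T_v^K\le\max(\nu+Y,\nu-K)+\{H^K-\log(1/\lambda)-2K\}_+.$$
The first term equals $\nu+Y+(-Y-K)_+$, and has mean at most $\nu+1/2$ by Eq. 10. The second has mean at most 6. By Eq. 16,
$$ET_v\le\nu+6.5+\log1200+\log(y/\beta_n)\le\varphi_n(y)-\theta_ny,$$
because $6.5+\log1200<14$. $\square$

If $1/\alpha\ge e^{20}L$, then Eqs. 8, 15 and 13 give $M_L(\alpha)\le\Psi_L(\alpha)+15L\alpha$. Otherwise, since $Z_{\rm root}$ is non-decreasing,
$$M_L(\alpha)\le\alpha\varphi_L(e^{20}L)\le35L\alpha.$$
As $\Psi_L(\alpha)\ge0$ when $\Lambda\ge1$, the upper bound in Eq. 3 holds in both cases.

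## C Proof of Theorem 2 and the Lower Bounds in Theorem 1

Since rBH is an enlargement of itself, it suffices to prove Theorem 2. The device of setting just enough false null p-values to zero is taken from Su (2018).

Fix $\eta=(\epsilon\wedge1)/3$. We consider trees in which nodes of equal height have equally many children, and the common batch size $k$ satisfies $k':=\lfloor\eta k\rfloor\ge1$. If there are $n$ leaves, then $\pi_j=1/n$ for every leaf. Attach i.i.d. Uniform(0,1) variables $U_j$ to all the leaves, and let
$$F=\max_A\sum_{j\in A}w_j(A)\,\mathbf 1\Big\{U_j\le\frac{\alpha}{nw_j(A)}\Big\}.\tag{17}$$
The maximum is over non-empty sets $A$ with at most $k'$ leaves in each batch. Let $f_l$ be the supremum of $EF$ over such trees of depth $l$.

### C.1 Adding a Level

We claim that
$$f_1\ge E\xi,\qquad f_{l+1}\ge E\max(f_l,\xi).\tag{18}$$
Let $s=\lceil n\min_jU_j/\alpha\rceil$. As $n\to\infty$, $s$ converges in distribution to $\lceil\Gamma_1/\alpha\rceil$. If the minimizing leaf has weight $1/s$, then its indicator in Eq. 17 equals one.

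In a single batch, take the minimizing leaf and $s-1$ others. This gives $F\ge1/s$ when $s\le k'$. Letting $k\to\infty$ proves the first inequality.

For the second, join $m$ copies of a tree of depth $l$ under a new root. Let $F_1,\dots,F_m$ be the values of Eq. 17 in the copies. Taking the union of their maximizing sets divides every weight by $m$ and leaves every threshold unchanged. Hence $F\ge m^{-1}\sum_cF_c$, which converges in probability to $EF_1$ as $m\to\infty$. When $s\le m$, we may instead take the minimizing leaf and one leaf from each of $s-1$ other copies, so that $F\ge1/s$. Therefore
$$\liminf_{m\to\infty}EF\ge E\max(EF_1,\xi).$$
Taking the supremum over trees of depth $l$ proves Eq. 18.

By Eqs. 5 and 18, $f_L\ge a_L$. Also $P(\xi=1)=1-e^{-\alpha}$, so $1-a_{l+1}\le e^{-\alpha}(1-a_l)$, and hence $a_L\ge1-e^{-L\alpha}$.

### C.2 A Sharper Bound at Depth Two

We show that
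$$f_2\ge\alpha\{2\log(1/\alpha)-3\}.\tag{19}$$
Take $m$ batches of size $k$, and let $x_1<x_2<\cdots$ be the ordered batch minima of the $U_j$, multiplied by $n=mk$. Put
$$s=\lceil x_1/\alpha\rceil,\qquad\sigma_i=\lceil x_i/(\alpha s)\rceil.$$
If $s\le m$, use the $s$ batches with the smallest minima. From the $i$th of them, take the minimizing leaf and $\sigma_i-1$ others if $\sigma_i\le k'$, and any single leaf otherwise. In the first case the minimizing leaf has weight $1/(s\sigma_i)$, and $x_i\le\alpha s\sigma_i$. So
$$F\ge\sum_{i=1}^s\frac{\mathbf 1\{\sigma_i\le k'\}}{s\sigma_i}.$$

As $m\to\infty$ with $k$ fixed, $(x_i)$ converges to $(\Gamma_i)$ in finite-dimensional distributions. The right-hand side is bounded by one. At almost every limit point it is locally constant and involves only finitely many coordinates. Letting $m\to\infty$ and then $k\to\infty$, we obtain
$$f_2\ge E\sum_{i=1}^s\frac1{s\sigma_i},$$
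where $s$ and $\sigma_i$ are now computed from $x_i=\Gamma_i$.

Let $\gamma=-E\log\Gamma_1$ be Euler's constant. Since $\sigma_1=1$, integration by parts bounds the first term:
$$E\frac1s\ge E\frac\alpha{\Gamma_1+\alpha}=\alpha\{E\log(\Gamma_1+\alpha)-\log\alpha\}\ge\alpha\{\log(1/\alpha)-\gamma\}.$$
For $i\ge2$ we have $\alpha s\sigma_i\le\Gamma_i+\Gamma_1+\alpha$ and $E(\Gamma_i\mid\Gamma_1)=\Gamma_1+i-1$. By Jensen's inequality,
$$E\Big(\sum_{i=2}^s\frac1{s\sigma_i}\,\Big|\,\Gamma_1\Big)\ge\sum_{i=1}^{s-1}\frac\alpha{i+2\Gamma_1+\alpha}\ge\alpha\log\frac{s+2\Gamma_1+\alpha}{1+2\Gamma_1+\alpha}\ge\alpha\log\frac{\Gamma_1/\alpha}{2+2\Gamma_1}.$$
The last expression has mean at least $\alpha\{\log(1/\alpha)-\gamma-\log4\}$. As $2\gamma+\log4<3$, Eq. 19 follows.

### C.3 Summing the Gains

Let $L\alpha\le1/e$ and $x=L\alpha\Lambda$. Then $\alpha\le x<1$ and $x\ge\Psi_L(\alpha)$. For $0<u<1$, the event $\Gamma_1\le\alpha(1/u-1)$ implies $\xi>u$. Using $1-e^{-z}\ge z-z^2/2$,
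$$E(\xi-x)_+\ge\int_x^1\Big\{\alpha\Big(\frac1u-1\Big)-\frac{\alpha^2}{2u^2}\Big\}du\ge\alpha\Big(\log\frac1x-\frac32\Big)=\alpha\Big(\Lambda-\log\Lambda-\frac32\Big).$$
By Eq. 18, $f_l$ is non-decreasing in $l$. If $f_L>x$, then $f_L>\Psi_L(\alpha)$. Otherwise $f_{l+1}-f_l\ge E(\xi-x)_+$ for $2\le l<L$, and we add these increments to Eq. 19, using $\log(1/\alpha)\ge\Lambda$. In both cases
$$f_L\ge\Psi_L(\alpha)-2L\alpha.\tag{20}$$

### C.4 Construction of the p-Values

Choose a tree of depth $L$ with $EF\ge f_L-\eta$. Let $A$ attain the maximum in Eq. 17, with ties broken by a fixed rule. Let $N\subset A$ consist of the leaves whose indicators equal one. A subscript $i$ denotes the part of a set that lies in batch $i$.

Independently of $U=(U_j)$, order each batch uniformly at random, and declare its first $k'$ leaves to be false nulls. Let $O_i$ consist of the first $|A_i|-|N_i|$ leaves of batch $i$ that are outside $N_i$. Since $|A_i|\le k'$, these are all false nulls. Let $O=\bigcup_iO_i$, and set
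$$p_j=0\ \text{ for }j\in O,\qquad p_j=U_j\ \text{ for }j\notin O.$$

The set $N\cup O$ has as many leaves in each batch as $A$, so the leaves of $N$ keep their weights. Hence $N\cup O$ is compliant at level $\alpha$, and within it $O$ has total weight $1-F$. By Lemma 1, the rejection set $\mathcal R'$ of any enlargement contains $N\cup O$. Weights do not increase when a set is enlarged, so
$$\sum_{j\in\mathcal R'\setminus O}w_j(\mathcal R')=1-\sum_{j\in O}w_j(\mathcal R')\ge F.\tag{21}$$

Condition on $U$, on $O$, and on any independent randomization used by the procedure. This determines $\mathcal R'$. We check that each leaf outside $O$ is a false null with conditional probability at most $2\eta$.

- Given $U$, the set $O_i$ depends only on the relative order of the leaves outside $N_i$. That order is independent of the position of any $j\in N_i$. So such a $j$ is a false null with probability $k'/k\le\eta$.
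- The leaves of batch $i$ outside $N_i\cup O_i$ have exchangeable positions. There are at least $k-k'$ of them, and at most $k'$ are false nulls. So each is a false null with probability at most $k'/(k-k')\le2\eta$.

By Eq. 21, the average FDR, averaged over the orderings, is at least $(1-2\eta)EF\ge f_L-\epsilon$. Some fixed choice of orderings therefore achieves this bound. For that choice $\mathcal H_0$ is non-random, and the true null p-values are the i.i.d. variables $U_j$. Every false null p-value is at most its $U_j$, and the false null proportion in each batch is $k'/k\le\epsilon$. Theorem 2 now follows from $f_L\ge a_L$ and Eq. 20. $\square$

## D Proof of Theorem 3

For $L=1$ this is Su's bound, so let $L\ge2$. We use a leave-one-out argument of the kind in Benjamini and Bogomolov (2014). The set $I$ of identified batches is the rejection set of rBH on the tree whose leaves are the batches. Let $I^{(i)}$ be this set when the p-value of batch $i$ is replaced by zero. It contains $i$, and $w_i'=w_i(I^{(i)})$ is a function of the other batches. Thus $w_i'$ is independent of the variable $X_i$ of Appendix B.

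By Lemma 1, $I\subset I^{(i)}$. If $i\in I$, then the p-value of batch $i$ is at most $\alpha\pi_i/w_i(I)\le\alpha\pi_i/w_i'$. In that case $I^{(i)}$ is compliant for the original p-values, so $I^{(i)}=I$ and $w_i'=w_i(I)$. By Eq. 7, the sum in Eq. 1 is at most
$$\sum_{i\in I}(w_i'\wedge\alpha X_i)\le\alpha\sum_{i\in I}w_i(I)+\sum_i(w_i'\wedge\alpha X_i-\alpha w_i')_+.$$
The first term on the right is at most $\alpha$. By Eq. 6, the conditional mean of the $i$th summand of the second term, given $w_i'$, is at most
$$\int_{\alpha w_i'}^{w_i'}\frac{\alpha\pi_i}x\,dx=\alpha\pi_i\log(1/\alpha).$$
The $\pi_i$ sum to one, and the theorem follows. $\square$

## References

Benjamini Y, Bogomolov M (2014) Selective inference on multiple families of hypotheses. J R Stat Soc Ser B 76:297–318

Benjamini Y, Hochberg Y (1995) Controlling the false discovery rate: a practical and powerful approach to multiple testing. J R Stat Soc Ser B 57:289–300

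Blanchard G, Roquain E (2008) Two simple sufficient conditions for FDR control. Electron J Stat 2:963–992

Bogomolov M, Peterson CB, Benjamini Y, Sabatti C (2021) Hypotheses on a tree: new error rates and testing strategies. Biometrika 108:575–590

Boucheron S, Lugosi G, Massart P (2013) Concentration inequalities: a nonasymptotic theory of independence. Oxford University Press, Oxford

Cai Q, Chan HP (2017) A double application of the Benjamini-Hochberg procedure for testing batched hypotheses. Methodol Comput Appl Probab 19:429–443

Dwork C, Su WJ, Zhang L (2021) Differentially private false discovery rate control. J Priv Confid 11(2)

Lei L (2026) How much can Gaussian dependence inflate the Benjamini-Hochberg procedure's FDR? arXiv:2607.14812

Li Z, Zhang Z (2026) Sharp false discovery rate bounds for the Benjamini-Hochberg procedure under conditional independence. arXiv:2612.48850

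Simes RJ (1986) An improved Bonferroni procedure for multiple tests of significance. Biometrika 73:751–754

Su WJ (2018) The FDR-linking theorem. arXiv:1812.08965
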